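# Batched Nonparametric Bandits on Domains with Narrow Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-armed Lipschitz contextual bandits with $M$ batches when the contexts are uniform on a fixed compact domain. Existing regret bounds have order $T^{(1-\gamma)/(1-\gamma^M)}$, where $\gamma=(1+\alpha)/(2+d)$ and $\alpha$ is the margin exponent. The case $\alpha>1$ is often set aside because, on the cube, one arm then dominates. We construct domains whose ball volumes are comparable to those of the cube, but on which this case is nontrivial and the usual rate can be improved polynomially. Apart from one critical parameter value, we determine the minimax regret on these domains up to logarithmic factors for every fixed $M$. The exponent depends on the width of the gaps in the domain, and the lower bound holds even for adaptively chosen batches. On the same domains, bandit feedback is polynomially harder than full feedback.

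## 1 Introduction

In a batched contextual bandit, a learner assigns actions to a stream of individuals but sees the outcomes only a few times. For Lipschitz rewards on the cube and a margin exponent $\alpha\le1$, Jiang & Ma (2025a) showed that the minimax regret with $M$ batches is, up to logarithms,
$$T^{\frac{1-\gamma}{1-\gamma^M}},\qquad \gamma=\frac{1+\alpha}{2+d}.\tag{1}$$

Arya (2025) proposed the nearest neighbor algorithm BaNk-UCB and stated the bound (1) for arbitrary bounded domains with a density bounded below. Two arguments in that paper suggest that little room for improvement remains. The bound matches the lower bound for the cube. Moreover, although the margin assumption allows $\alpha\le d$, the range $\alpha>1$ is set aside because one arm should then dominate. Both arguments are inherited from the cube, which leaves open what can be achieved on other domains.

We answer this question for a family of domains $\mathcal X_\kappa$, $\kappa>1$, in which pieces of size $r$ are separated by gaps of width about $r^\kappa$. When $\alpha>1$, the best arm can change across a gap, but a change across a narrow gap uses up more of the margin condition than a change across a wide one. The difficulty is governed by
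$$\theta=\max\{\alpha,\;1+\kappa(\alpha-1)\}.$$
Our main contributions are:

- For $\theta<d$ and every $M\ge2$, we find the minimax regret exponent $\psi_M$ on $\mathcal X_\kappa$. It agrees with (1) for $\alpha\le1$ and is strictly smaller for $\alpha>1$. For $\theta>d$, two batches give regret $O(\log T)$.
- We prove the lower bound by nesting one hidden region per batch. It covers data-dependent batch schedules.
- We attain the bound with **BaPool**, which pools observations over regions far larger than the usual bias–variance radius.
- Without a batch constraint, the exponent is $(1+d-\alpha)/(2+d+\theta-\alpha)$. For $\alpha>1$, full feedback gives a strictly smaller exponent.

### 1.1 Related Work

Rigollet & Zeevi (2010) and Perchet & Rigollet (2013) established the sequential rate $T^{1-\gamma}$, which is $T$ times the classification rate of Audibert & Tsybakov (2007). Batched bandits without contexts were studied by Perchet et al. (2016) and Gao et al. (2019).

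The closest result is Proposition 2 of Jiang & Ma (2025b). It shows that (1) is minimax for all $\alpha\le d$ when the supremum also ranges over context laws with $P(B(x,r))\asymp r^d$ on their support. Our laws have this property, so (1) is the best bound we know to have been available for them. The classification lower bound of Audibert & Tsybakov (2007, Theorem 3.5) likewise lets the adversary choose the support. Their Proposition 3.4 shows that for $\alpha>1$ a Lipschitz regression function cannot cross the decision level in the interior of the support. Our Lemma 1 is a quantitative relative of that fact.

Restrictions on the decision set are classical in classification (Mammen & Tsybakov, 1999), as are penalized multiscale methods that exploit them (Tsybakov & van de Geer, 2005; Scott & Nowak, 2006). Our pooling step is a method of this kind. Here the restriction is a consequence of the smoothness and margin assumptions. Foster et al. (2021) showed for general policy classes that fast supervised rates need not carry over to bandits. Nested needle-in-a-haystack instances appear in Lipschitz bandits (Kleinberg et al., 2008).

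## 2 Setup

Fix $d\ge2$, $\kappa>1$ and $0<\alpha<d$. Put
$$\ell_k=2^{-k}+2^{-\kappa k},\qquad g_k=\ell_k-2\ell_{k+1}=(1-2^{1-\kappa})2^{-\kappa k}.$$
Start from $[-1,1]$, which has length $\ell_0$. From each interval of length $\ell_k$ remove the open middle interval of length $g_k$, leaving two intervals of length $\ell_{k+1}$. Let $\mathcal X=\mathcal X_\kappa$ be the $d$-fold product of the limit set. It is compact and has volume one. Let $P$ be Lebesgue measure on $\mathcal X$.

A *$k$-cell* is the intersection of $\mathcal X$ with a product of $d$ intervals of generation $k$. It has mass $2^{-kd}$ and side $\ell_k\in[2^{-k},2^{1-k}]$. In particular, $P(B(x,r))\asymp r^d$ for $x\in\mathcal X$ and $r\le1$.

At each round $t\le T$ the learner sees an independent context $X_t\sim P$ and chooses $a_t\in\{1,2\}$. The reward is $Y_t=f_{a_t}(X_t)+\epsilon_t$. Write $\Delta=f_1-f_2$.

**Assumption 1 (Noise).** The $\epsilon_t$ are independent, $\sigma^2$-sub-Gaussian with $\sigma>0$, and independent of the contexts and of the learner's randomization.

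**Assumption 2 (Smoothness).** The functions $f_1,f_2:\mathcal X\to[-1,1]$ are $L$-Lipschitz for the Euclidean norm.

**Assumption 3 (Margin).** $P(0<|\Delta|\le\delta)\le D\delta^\alpha$ for all $\delta>0$.

Let $\mathcal F$ be the class of such instances. The constants $L,D>0$ are arbitrary. Imposing Assumption 3 separately for each arm, or only for $\delta\le\delta_0$, amounts to changing $D$.

An *$M$-batch policy* splits the horizon into at most $M$ intervals and sees the rewards of each interval at its end. The policy knows $\mathcal X$ and the parameters of $\mathcal F$. Its expected regret is
$$\mathcal R_T(\pi)=\mathbb E\sum_{t=1}^T\big(\max_af_a(X_t)-f_{a_t}(X_t)\big).$$
Our algorithm uses a predetermined grid. Our lower bound also allows the grid to depend on everything observed so far.

**Remark 1.** The empty interior of $\mathcal X$ is inessential. One may stop removing intervals after any generation beyond $\log_2T$ and simply bisect from then on. The domain is then a finite union of cubes, and the proofs apply unchanged to its uniform law.

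**Notation.** Integrals and norms of functions are taken with respect to $P$. The operator $E_k$ averages a function over each $k$-cell. Let $s^*=\operatorname{sign}\Delta\in\{-1,0,1\}$. To *play* a function $s:\mathcal X\to[-1,1]$ is to choose arm 1 with probability $(1+s(X_t))/2$. This costs $\mathcal L(s)/2$ per round, where
$$\mathcal L(s)=\int\Delta\,(s^*-s)=\int|\Delta|\,|s^*-s|.$$
Unless stated otherwise, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $d,\alpha,\kappa,L,D,\sigma$. We set $c_1=4L\sqrt d$ and $C_*=(2d+2)D(6c_1)^\alpha$. The oscillation of $\Delta$ on a $k$-cell is at most $c_12^{-k}$.

## 3 Batched Pooling (BaPool) Algorithm

The algorithm has two building blocks.

**Surveys.** A *survey of a set $A$ with intensity $n$* is a block of $\lceil C_0n\log T\rceil$ rounds in which the arm is uniformly random whenever $X_t\in A$. Put $Z_t=2Y_t$ if $a_t=1$ and $Z_t=-2Y_t$ otherwise. For $B\subset A$, let $\hat\Delta_{B,N}$ be the function whose value on each $N$-cell $Q$ is the block average of $Z_t1\{X_t\in Q\cap B\}/P(Q)$.

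Suppose that $B$ is chosen without the data of this block and that $2^{Nd}\le n\wedge T$. For a large enough constant $C_0$, with probability at least $1-T^{-3}$,
$$\|E_l\hat\Delta_{B,N}-E_l(\Delta1_B)\|_\infty\le\sqrt{2^{ld}/n}\qquad\text{for all }l\le N.\tag{2}$$
This follows from Bernstein's inequality, using $\mathbb E|Z_t1\{X_t\in Q\cap B\}|^p\le p!\,C^pP(Q)$, and a union bound over at most $2T$ cells.

**Pooling.** Suppose that labels $\pm1$ have been assigned outside a union $V$ of $N$-cells. Define $\mathrm{Pool}_N(\hat\Delta,\lambda)$ as a maximizer of
$$\int\hat\Delta\,s-\lambda\|s\|_1$$
over all $s:\mathcal X\to[-1,1]$ that are constant on $N$-cells, equal the labels outside $V$, and satisfy
$$\|s-E_ks\|_1\le C_*2^{-k\theta}\qquad\text{for all }k.$$
This is a linear program. If it is infeasible, the output is $0$.

The algorithm takes integers $0=K_0\le\dots\le K_{M-1}$, an index $i$ and accuracies $\varepsilon_k$, all specified in Section 4.1. Write
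$$J=K_{M-2},\quad K=K_{M-1},\quad n_m=2^{(2+d)K_m},\quad \beta_l=\sqrt{2^{ld}/n_{M-2}},\quad e_l=\sqrt{2^{ld}/n_{M-1}}.$$

**Algorithm 1: BaPool**

1. *Elimination.* Set $V_0=\mathcal X$. In batch $m=1,\dots,M-2$, survey $V_{m-1}$ with intensity $n_m$ and play the labels elsewhere. Obtain $V_m$ by removing the $K_m$-cells on which $|\hat\Delta_{V_{m-1},K_m}|>(c_1+2)2^{-K_m}$. Label each removed cell with the sign of its estimate. Put $V=V_{M-2}$.
2. *Plain mode.* In batch $M-1$, survey $V$ with intensity $n_{M-1}$ and play the labels elsewhere. Set $\hat s=\mathrm{Pool}_K(\hat\Delta_{V,K},e_i)$.
3. *Graded mode (used instead of step 2).*
   - Include $J-i+1$ further copies of the survey of $V_{M-3}$ in batch $M-2$. From one copy compute $\tilde s=\mathrm{Pool}_J(\hat\Delta_{V,J},\beta_i)$.
   - Set $B_J=V$. For $k=J-1,\dots,i$, use a fresh copy to define $U_k=\{|\hat\Delta_{B_{k+1},k}|>2\beta_k\}$ and $B_k=B_{k+1}\setminus U_k$.
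   - For $i\le k\le J$, put $H_k=\{E_k1_{B_k}\ge1/2\}$, $A_k=B_k\cap H_k$ and $\Gamma_k=A_k\setminus\bigcup_{i\le l<k}A_l$.
   - In batch $M-1$, survey each $A_k$ with intensity $\nu_k=2^{kd}/\varepsilon_k^2$, playing $\tilde s$ elsewhere, and use this survey to compute $\hat\Delta_{\Gamma_k,K}$. Set $\hat s=\mathrm{Pool}_K(\sum_k\hat\Delta_{\Gamma_k,K},\varepsilon_i)$.
4. *Commitment.* Play $\hat s$ in batch $M$.

The algorithm stops early if it reaches round $T$. Step 1 is binned successive elimination, as in Perchet & Rigollet (2013) and Jiang & Ma (2025a). Graded mode looks for large cells with a small average gap. Exploration is cheap in these cells, so they can be sampled more heavily.

## 4 Minimax Analysis on the Expected Regret

### 4.1 Batch sizes

Let $\theta<d$ and $M\ge2$. Define
$$S_m=\frac{1-\gamma^m}{1-\gamma},\qquad u_m=\frac{S_m}{2+d},\qquad 
\gamma_*=\begin{cases}\dfrac{1+\theta}{2+d},&\theta\le d/2,\\[2mm]\dfrac{(1+\alpha)\theta}{2\theta+\alpha d},&\theta>d/2.\end{cases}$$
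The regret exponent is $\psi_M=1/(1+\Lambda_M)$, where
$$\Lambda_M=\begin{cases}\gamma_*S_{M-1},&\theta\le d/2,\\ \max\big\{\gamma_*S_{M-1},\ \tfrac12S_{M-1}+(\theta-\tfrac d2)u_{M-2}\big\},&\theta>d/2.\end{cases}\tag{3}$$
The exponent in (1) is $1/(1+\gamma S_{M-1})$. If $\alpha\le1$, then $\theta=\alpha\le d/2$ and the two exponents agree. If $\alpha>1$, then $\theta>\alpha$ and $\gamma_*>\gamma$, so $\psi_M$ is strictly smaller.

Put $R=T^{\psi_M}$ and $K_m=\lfloor u_m\log_2R\rfloor$. Then $n_m\le T$, and $S_m=1+(1+\alpha)u_{m-1}$ gives
$$n_m2^{-(1+\alpha)K_{m-1}}\asymp R.\tag{4}$$

We use graded mode when $\theta>d/2$ and the second entry of the maximum in (3) is strictly larger than the first. This forces $\alpha>1$. It also forces $M\ge3$, since $\gamma_*>1/2$. In this mode, set
$$\rho=e_J2^{-J\theta},\qquad \varepsilon_k=c_0\rho\,2^{k\theta},$$
where $c_0\in(0,1]$ is a small constant fixed in Appendix A. Let $i$ be the largest integer in $[0,J]$ with $\varepsilon_i^\alpha\le2^{-i\theta}$. It exists because $\varepsilon_0\le1$.

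Otherwise we use plain mode, with $i=0$ if $\theta\le d/2$ and $i=\lfloor\alpha(2+d)K/(2\theta+\alpha d)\rfloor$ if $\theta>d/2$.

### 4.2 Regret bounds

The gaps enter the upper bound only through the following lemma.

**Lemma 1.** *For every instance in $\mathcal F$ and every $k\ge0$,*
$$\|s^*-E_ks^*\|_1\le C_*2^{-k\theta}.$$

*Proof.* Take $l=k$ if $\alpha\le1$ and $l=\lceil\kappa k\rceil$ otherwise. The $l$-cells inside a $k$-cell form a grid of side $2^{l-k}$. Neighbors in this grid are separated by at most $g_k\le2^{1-l}$. Hence $\Delta$ oscillates by at most $\tau=3c_12^{-l}$ on any $l$-cell and on the union of any two neighbors.

Choose a point $x_Q$ in each $l$-cell $Q$. On $Q$, put $s=\operatorname{sign}\Delta(x_Q)$ if $|\Delta(x_Q)|>\tau$, and $s=0$ otherwise. Let $G=\{0<|\Delta|\le2\tau\}$. Then $\|s-s^*\|_1\le P(G)$.

Neighbors cannot carry opposite nonzero values of $s$. If their values differ, the one with the nonzero value is contained in $G$. There are therefore at most $2d\,2^{ld}P(G)$ disagreeing pairs of neighbors.

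On a grid of side $n$, the sum of the absolute deviations of a function from its mean is at most $n$ times the sum of its absolute increments along edges. This is immediate on a line, and follows in general by averaging over one coordinate at a time. Thus $\|s-E_ks\|_1\le2d\,2^{l-k}P(G)$, and
$$\|s^*-E_ks^*\|_1\le(2d+2)2^{l-k}D(2\tau)^\alpha=C_*2^{-k-(\alpha-1)l}\le C_*2^{-k\theta}.\qquad\square$$

**Theorem 1 (Upper bound).** *If $\theta<d$ and $2\le M\le T$, then BaPool satisfies*
$$\sup_{\mathcal F}\mathcal R_T\lesssim(M+\log T)\,T^{\psi_M}\log T.$$
*If $\theta>d$, a two-batch policy has regret $O(\log T)$ uniformly over $\mathcal F$.*

*Proof sketch.* Each survey costs $O(R\log T)$. By Lemma 1, the optimal rule is nearly feasible for the pooling program, and noise at scale $2^{-l}$ affects the solution only in proportion to $2^{-l\theta}$. Summing over scales gives $\mathcal L(\hat s)\lesssim(R/T)\log T$. The full proof is in Appendix A.

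**Theorem 2 (Lower bound).** *Let $\theta<d$. For each $M\ge2$ there is $c_M>0$ such that, for all large $T$, every $M$-batch policy satisfies*
$$\sup_{\mathcal F}\mathcal R_T\ge c_MT^{\psi_M}.$$
*Moreover, for all large $T$, every policy, with any number of batches, satisfies*
$$\sup_{\mathcal F}\mathcal R_T\gtrsim T^{\psi_\infty},\qquad\psi_\infty=\frac{1+d-\alpha}{2+d+\theta-\alpha}.$$

*Proof sketch.* Arm 1 is worse than arm 2 except on rare small cells, which we call needles. The needles lie in a region of small gap, which is hidden in a region of larger gap, and so on. A policy with regret $o(R)$ cannot afford to search for one layer until it has found the preceding one. It thus advances at most one layer per batch and misses a constant fraction of the needles. The full proof is in Appendix B.

**Corollary 1 (Bandit versus full feedback).** *Let $\alpha>1$ and $\theta<d$. The sequential minimax regret is $T^{\psi_\infty}$ up to logarithmic factors, and $O(\log\log T)$ batches suffice to attain it. If both rewards are revealed after each round, regret $O(T^{1-\gamma_*}\log^2T)$ is attainable. Furthermore,*
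$$1-\gamma_*<\psi_\infty<1-\gamma.$$

**Remark 2 (Comparison with Previous Work).** In the constructions of Rigollet & Zeevi (2010) and Jiang & Ma (2025a), every cell of side $r$ in a region of mass $r^\alpha$ has its own random sign. The region to be explored and the region of uncertain sign then coincide. On $\mathcal X_\kappa$, Lemma 1 limits the second region to mass $r^\theta$, while the first can still have mass $r^\alpha$. A learner with full feedback searches the larger region for free, whereas a bandit learner pays for it. The second branch of $\gamma_*$ equals the exponent of Mammen & Tsybakov (1999) for decision sets with entropy exponent $d/\theta-1$.

## 5 Numerical Illustration

The table evaluates the regret exponents for $d=4$ and $\alpha=3/2$. No simulation is involved. The last column is the upper bound of Corollary 1.

| | $M=2$ | $M=3$ | $M=4$ | Sequential | Sequential, full feedback |
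|---|---|---|---|---|---|
| Rate (1) | 0.706 | 0.629 | 0.601 | 0.583 | |
| $\kappa=2$ ($\theta=2$) | 0.667 | 0.585 | 0.557 | 0.538 | 0.500 |
| $\kappa=4$ ($\theta=3$) | 0.615 | 0.530 | 0.492 | 0.467 | 0.375 |
| $\kappa>6$ ($\theta>4$) | 0 | 0 | 0 | 0 | |

For $\kappa=4$, the second entry in (3) takes over at $M=4$. As $\kappa\downarrow1$, the exponents tend to those of (1). As $\kappa\uparrow6$, the sequential exponent tends to $7/17$, and beyond $6$ it drops to zero.

## 6 Conclusion

For $\alpha>1$, dimension, smoothness, margin and the order of ball volumes do not determine the regret exponent of a batched nonparametric bandit. On $\mathcal X_\kappa$ with $\theta<d$, the rate (1) can be improved to $T^{\psi_M}$ up to logarithmic factors, and no further.

We have not treated the critical case $\theta=d$, the logarithmic factors, or the dependence of $c_M$ on $M$. The algorithm also uses two arms and knows the domain and $\alpha$. Learning the gap widths from the observed contexts is a natural next question.

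## Appendix A Proof for the Regret Upper Bound

Each survey is used with one set $B$, which is determined by other blocks. Given the earlier batches, the blocks within a batch are independent. There are $O(M+\log T)$ surveys, so failures of (2) contribute $O(1)$ to the regret. We assume from now on that (2) always holds.

By induction on $m$, the elimination step then guarantees that
$$|\Delta|\le(2c_1+3)2^{-K_m}\ \text{ on }V_m,\qquad |\Delta|\ge2^{-K_m}\text{ and the label equals }s^*\ \text{ off }V_m.\tag{5}$$

Call $g$ *regular* if $\|g-E_lg\|_1\le4C_*2^{-l\theta}$ for all $l$. By Lemma 1, $s^*$ is regular. If $s$ is feasible for pooling and $h=s^*-s$, then $h$ and $|h|$ are also regular. For $|h|$, use $\||h|-E_l|h|\|_1\le2\||h|-|E_lh|\|_1\le2\|h-E_lh\|_1$.

**Lemma 2.** *Let $g$ be regular and $k\le N$. If $|\phi|\le a_N$ and $|E_l\phi|\le a_l$ for $k\le l\le N$, then*
$$\Big|\int\phi g-\int(E_k\phi)g\Big|\lesssim\sum_{l=k}^Na_l2^{-l\theta}.$$

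*Proof.* The difference equals
$$\int\phi\,(g-E_Ng)+\sum_{l=k+1}^N\int(E_l\phi)(E_lg-E_{l-1}g),$$
and $\|E_lg-E_{l-1}g\|_1\le\|g-E_{l-1}g\|_1$. $\square$

**Lemma 3.** *Let $N\ge J$, let $\hat\Delta$ be constant on $N$-cells, and let $s=\mathrm{Pool}_N(\hat\Delta,\lambda)$. Put $h=s^*-s$ and $W=\hat\Delta-E_N(\Delta1_V)$. If*
$$\Big|\int Wh\Big|\le\lambda\|h\|_1+\tfrac14\mathcal L(s)+\xi,$$
*then $\mathcal L(s)\lesssim\lambda^{1+\alpha}+\xi+2^{-N(1+\theta)}$.*

*Proof.* We have $\mathcal L(s)=\int\Delta(s^*-E_Ns^*)+\int\Delta E_Nh$. On an $N$-cell where $s^*$ is not constant, $|\Delta|\le c_12^{-N}$. By Lemma 1, the first integral is therefore $O(2^{-N(1+\theta)})$.

By Lemma 1 and (5), $E_Ns^*$ is feasible and $E_Nh$ vanishes off $V$. Optimality of $s$ gives
$$\int\Delta E_Nh=\int\hat\Delta E_Nh-\int Wh\le\lambda(\|s^*\|_1-\|s\|_1)+\Big|\int Wh\Big|.$$
The function $|h|+|s^*|-|s|$ vanishes where $\Delta=0$ and is at most $2|h|$ elsewhere. Splitting according to whether $|\Delta|>8\lambda$, we get
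$$\lambda\int(|h|+|s^*|-|s|)\le\tfrac14\mathcal L(s)+4\lambda D(8\lambda)^\alpha.$$
Combine these bounds and move $\mathcal L(s)/2$ to the left. $\square$

**Lemma 4.** *In plain mode, $\mathcal L(\hat s)\lesssim(K+1)\,n_{M-1}^{-\gamma_*}$. In graded mode, $\mathcal L(\tilde s)\lesssim\beta_i^{1+\alpha}+\beta_i2^{-i\theta}$.*

*Proof.* In plain mode, (2) gives $|E_lW|\le e_l$ for $l\le K$, and $e_K=2^{-K}$. Lemma 2 with $k=i$ and Lemma 3 yield
$$\mathcal L(\hat s)\lesssim e_i^{1+\alpha}+\sum_{l=i}^Ke_l2^{-l\theta}.$$
The summands form a geometric sequence with ratio $2^{d/2-\theta}$.

If $\theta\le d/2$, the largest summand is $2^{-K(1+\theta)}=n_{M-1}^{-\gamma_*}$. Also $i=0$, and $e_0^{1+\alpha}\le e_0$, which is the first summand.

If $\theta>d/2$, the sum is $O(e_i2^{-i\theta})$. The choice of $i$ gives $e_i\asymp n_{M-1}^{-\theta/(2\theta+\alpha d)}$ and $2^{-i\theta}\asymp e_i^\alpha$, which proves the first claim.

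The same display, with $(J,\beta_l)$ in place of $(K,e_l)$, gives the bound for $\tilde s$. $\square$

The next lemma shows that $A_k$ is cheap to explore, and that errors outside $H_k$ are controlled by the loss they cause.

**Lemma 5.** *In graded mode, for $i\le k\le J$ and every regular $g\ge0$,*
$$\text{(a)}\quad\int_{A_k}|\Delta|\lesssim\beta_k^{1+\alpha}+\beta_k2^{-k\theta},\qquad\qquad\text{(b)}\quad\int_{H_k^c}g\lesssim\frac1{\beta_k}\int|\Delta|g+2^{-k\theta}.$$
*The constants do not depend on $c_0$.*

*Proof.* We first show that
$$|\Delta1_{B_k}|\le C\beta_J,\qquad|E_l(\Delta1_{B_k})|\le C\beta_l\quad(k\le l\le J).\tag{6}$$
The first bound and the case $l=J$ follow from (5), since $\beta_J=2^{-J}$. Suppose that an $l$-cell $Q$ with $k\le l<J$ meets $B_k$. Then $Q$ is disjoint from $U_k,\dots,U_l$, so $Q\cap B_k=Q\cap B_{l+1}$. The definition of $U_l$ and (2) give the bound $3\beta_l$ on $Q$.

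The bounds (6) persist after multiplication by a function that is bounded by one and constant on $k$-cells. Note also that $\sum_{l\ge k}\beta_l2^{-l\theta}\lesssim\beta_k2^{-k\theta}$, because $\theta>d/2$.

(a) Lemma 2 with $\phi=\Delta1_{A_k}$ and $g=s^*$ gives
$$\int_{A_k}|\Delta|\lesssim\beta_k\int_{H_k}|E_ks^*|+\beta_k2^{-k\theta}.$$
The set $A_k$ fills at least half of each $k$-cell in $H_k$. Hence, for any $z>0$,
$$\tfrac12\int_{H_k}|E_ks^*|\le\int_{A_k}|s^*|+C_*2^{-k\theta}\le D(z\beta_k)^\alpha+\frac1{z\beta_k}\int_{A_k}|\Delta|+C_*2^{-k\theta}.$$
Take $z$ to be a large constant and rearrange.

(b) For $k\le l<J$, put $\phi=\Delta1_{B_{l+1}\cap U_l}\operatorname{sign}E_l(\Delta1_{B_{l+1}})$. By (2), $E_l\phi\ge\beta_l1_{U_l}$. By (6) for $B_{l+1}$, Lemma 2 applies with $a_j=C\beta_j$ for $l\le j\le J$, where the case $j=l$ follows from the case $j=l+1$. It gives
$$\beta_l\int_{U_l}g\le\int|\Delta|g+C\beta_l2^{-l\theta}.$$
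By (5), we also have $\beta_J\int_{V^c}g\le\int|\Delta|g$. Since $B_k^c=V^c\cup U_k\cup\dots\cup U_{J-1}$, summing geometric series bounds $\int_{B_k^c}g$ by the right side of (b).

Finally, $B_k^c$ fills at least half of each $k$-cell in $H_k^c$, so
$$\int_{H_k^c}g=\int_{H_k^c}E_kg\le2\int_{B_k^c}E_kg\le2\int_{B_k^c}g+C2^{-k\theta}.\qquad\square$$

**Lemma 6.** *In graded mode, if $c_0$ is small enough, each survey of batch $M-1$ costs $O(R\log T)$, and $\mathcal L(\hat s)\lesssim(J+1)\rho$.*

*Proof.* The definitions give
$$\frac{\varepsilon_k}{\beta_k}\le c_02^{-(\theta-d/2)(J-k)},\qquad\nu_k=c_0^{-2}n_{M-1}2^{(2\theta-d)(J-k)}.\tag{7}$$
We claim that $2^{-k\theta}\lesssim\beta_k^\alpha$ for $i\le k\le J$. For $k=J$, this holds because $\theta\ge\alpha$. For $k>i$, maximality of $i$ gives $2^{-k\theta}<\varepsilon_k^\alpha\le\beta_k^\alpha$. The case $k=i<J$ follows from the case $k=i+1$.

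By Lemmas 4 and 5(a), a round of the survey of $A_k$ thus costs $O(\beta_k^{1+\alpha})$. Since $2\theta-d<d<(1+\alpha)d/2$, equations (4) and (7) give
$$\nu_k\beta_k^{1+\alpha}\lesssim R\,2^{(J-k)(2\theta-d-(1+\alpha)d/2)}\le R.$$
This proves the first assertion.

The sets $\Gamma_k$ are unions of $J$-cells and partition $A_J=V$. Hence $W=\sum_kW_k$, where $W_k=\hat\Delta_{\Gamma_k,K}-E_K(\Delta1_{\Gamma_k})$ vanishes off $\Gamma_k$. By (2), $|E_lW_k|\le\varepsilon_k2^{(l-k)d/2}$. With $h=s^*-\hat s$, Lemma 2 gives
$$\Big|\int W_kh\Big|\le\int|E_kW_k|\,|h|+C\rho.$$
For $k=i$, the integral on the right is at most $\varepsilon_i\|h\|_1$.

Now let $k>i$. The set $H_{k-1}$ is disjoint from $U_{k-1}$, so $B_k\cap H_{k-1}=A_{k-1}$. It follows that $\Gamma_k\subset H_{k-1}^c$, and so $E_kW_k$ vanishes on $H_{k-1}$. By Lemma 5(b), the integral is at most $C(\varepsilon_k/\beta_k)\mathcal L(\hat s)+C\rho$. Summing over $k$ with (7), we obtain
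$$\Big|\int Wh\Big|\le\varepsilon_i\|h\|_1+Cc_0\mathcal L(\hat s)+C(J+1)\rho.$$
Fix $c_0$ so that $Cc_0\le1/4$, and apply Lemma 3. The result follows because $\varepsilon_i^{1+\alpha}\le\varepsilon_i2^{-i\theta}\le\rho$ and $2^{-K(1+\theta)}=e_K2^{-K\theta}\le\rho$. $\square$

**Proof of Theorem 1.** Let $\theta<d$. By (4), (5) and Assumption 3, a survey of $V_{m-1}$ with intensity $n_m$ costs $O(R\log T)$. Together with Lemma 6, this bounds the cost of all surveys by $O((M+\log T)R\log T)$.

In plain mode, $n_{M-1}^{-\gamma_*}\asymp R^{-\Lambda_M}=R/T$. In graded mode, $\rho\asymp R^{-\Lambda_M}=R/T$. By Lemmas 4 and 6, the last batch costs $O(R\log T)$.

Now let $\theta>d$. Lemma 1 gives
$$\|E_{k+1}s^*-E_ks^*\|_\infty\le2^{(k+1)d}C_*2^{-k\theta},$$
which is summable in $k$. Hence $\|s^*-E_ks^*\|_\infty<1/2$ for some constant $k$. Since $s^*$ is integer-valued, it is almost everywhere constant on each $k$-cell.

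On a cell where this constant is nonzero, Assumption 3 gives $|\Delta|>\delta_1:=(2^{-kd-1}/D)^{1/\alpha}$ on at least half of the cell. There $|E_k\Delta|\ge\delta_1/2$. By (2), one survey of $\mathcal X$ with a large constant intensity finds all these signs. Playing them afterwards gives regret $O(\log T)$. $\square$

**Proof of Corollary 1.** The inequality $\psi_\infty<1-\gamma$ follows from $\theta>\alpha$. Next, $1-\psi_\infty=(1+\theta)/(2+d+\theta-\alpha)$ is smaller than the first branch of $\gamma_*$. It is smaller than the second branch because
$$(1+\alpha)\theta(2+d+\theta-\alpha)-(1+\theta)(2\theta+\alpha d)=(\theta-\alpha)\big(d+(\alpha-1)\theta\big)>0.$$

We have $u_m=1/(1+d-\alpha)+O(\gamma^m)$. The representation (8) below therefore gives $\psi_M=\psi_\infty+O(\gamma^M)$. The claims on bandit feedback follow from Theorem 2 and from Theorem 1 with $M=\lceil C\log\log T\rceil$.

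With full feedback, use epochs of doubling length. An epoch of length $N$ provides, at no cost, a survey of $V=\mathcal X$ with intensity of order $N/\log T$. By Lemma 4, pooling yields a rule for the next epoch with loss $O((N/\log T)^{-\gamma_*}\log T)$. Sum over the epochs, using $\gamma_*<1$. $\square$

## Appendix B Proof for the Regret Lower Bound

We take $f_2=0$, $f_1=\Delta$ and $N(0,\sigma^2)$ noise. Constants in this appendix may also depend on $M$, and $T$ is large.

### B.1 Tents

For a $k$-cell $Q$, let its *core* $Q^\circ$ be the $(k+2)$-cell that is second of the four in every coordinate. Let $z_Q$ be the center of the cube that defines $Q$, and put
$$\varphi_Q(x)=L\Big(\frac{\ell_k+g_k}2-\|x-z_Q\|_\infty\Big).$$

**Lemma 7.** *The function $\varphi_Q$ is $L$-Lipschitz, and the following hold on $\mathcal X$.*

1. *$\varphi_Q\ge Lg_k/2$ on $Q$, and $\varphi_Q\le-Lg_k/2$ off $Q$.*
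2. *$\varphi_{Q'}\le\varphi_Q$ for every cell $Q'\subset Q$.*
3. *$\varphi_Q\ge L2^{-k-2}$ on $Q^\circ$, and $\varphi_{Q^\circ}\le-L2^{-k-2}$ off $Q$.*
4. *$P(\varphi_Q\ge-\delta)\lesssim2^{-kd}+\delta^d$ for all $\delta>0$.*
5. *$P(|\varphi_Q|\le\delta)\lesssim2^{-k(d-\theta)}\delta^\alpha$ for $0<\delta\le L2^{-k}$.*

*Proof.* The cubes of distinct $k$-cells are at sup-norm distance at least $g_k$, which gives (1). The cubes are nested and $g_k$ decreases, which gives (2). The cube of $Q^\circ$ is at distance at least $\ell_{k+2}+g_{k+1}$ from the boundary of the cube of $Q$, which gives (3). Part (4) is a volume bound.

The set in (5) lies in a shell of volume $O(2^{-k(d-1)}\delta)$. If $\alpha\le1$, use $\delta^{1-\alpha}\lesssim2^{-k(1-\alpha)}$. If $\alpha>1$, part (1) shows that the set is empty unless $\delta\ge Lg_k/2$, and then $\delta^{1-\alpha}\lesssim2^{k\kappa(\alpha-1)}$. $\square$

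### B.2 The instances

If $\theta\le d/2$, put $w=u_{M-1}$. Otherwise put $w=\max\{u_{M-2},\ \alpha S_{M-1}/(2\theta+\alpha d)\}$. Let $v=(S_{M-1}-dw)/2$. Substituting into (3) shows that $w>0$ and
$$u_{M-2}\le w\le u_{M-1}\le v,\qquad2v+dw=S_{M-1},\qquad\alpha v\le\theta w,\qquad v+\theta w=\Lambda_M.\tag{8}$$
Set $(v_m,w_m)=(u_m,u_m)$ for $0\le m\le M-2$, and $(v_{M-1},w_{M-1})=(v,w)$. For a large constant integer $k_0$, define
$$k_m=k_0+2m+\lceil w_m\log_2R\rceil,\qquad q_m=k_0+\Big\lceil\frac{\alpha v_m}d\log_2R\Big\rceil,\qquad b_m=L2^{-k_0-2M-4}R^{-v_m}.$$
Put $p_m=2^{-dq_m}$ and $\zeta=2^{-dk_0}b_0^{-\alpha}$. Then
$$q_m\le k_m,\qquad b_m\le L2^{-k_m-4},\qquad2^{-d}\zeta b_m^\alpha\le p_m\le\zeta b_m^\alpha.\tag{9}$$
Since $\alpha<d$, we have $\zeta\to0$ as $k_0\to\infty$.

For $m\le M-2$, let $j_m=\max\{k_m+2,q_{m+1}\}$, so that $j_m\le k_{m+1}$, and let $N_m=2^{d(j_m-q_{m+1})}$. Let $N_{M-1}=\lceil R^{(d-\theta)w}\rceil$.

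Fix a $(k_0-2)$-cell $Q_*$. Its core $Q_0$ is the only *candidate* of level $0$. We build a random configuration by the following steps, for $m=0,\dots,M-1$.

- *Select* $N_m$ of the level-$m$ candidates uniformly without replacement.
- If $m\le M-2$, give each selected cell $Q$ a *floor* $F(Q)$, which is an independent, uniformly random $j_m$-cell in $Q^\circ$. The candidates of level $m+1$ are the $k_{m+1}$-cells in these floors.

The selected cells of level $M-1$ are the *needles*.

The level-$m$ candidates have total mass $p_m$, so there are $I_m=2^{d(k_m-q_m)}$ of them. The selection is possible because
$$N_m=1\quad\text{or}\quad N_m\le I_m/2.\tag{10}$$
For $m\le M-2$, this follows from $q_{m+1}\ge q_m+3$, which holds for large $T$. For $m=M-1$, it follows from $I_{M-1}\ge2^dR^{dw-\alpha v}\ge4R^{(d-\theta)w}$.

We attach a function to each of these cells:

- $-\min\{b_0,\max(\varphi_{Q_*},0)\}$ to $Q_*$;
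- $\min\{\varphi_{F(Q)},-b_{m+1}\}$ to each selected cell $Q$ of level $m\le M-2$;
- $\min\{\varphi_{Q^\circ},b_{M-1}\}$ to each needle $Q$.

Let $\Delta$ be the maximum of the attached functions. To *prune* a selected cell is to delete it together with all selected cells inside it. A pruned configuration defines a function in the same way.

**Lemma 8.** *For $k_0$ large enough, every configuration, pruned or not, gives an instance in $\mathcal F$. Its function equals $-b_m$ on every unselected candidate of level $m$, and equals $b_{M-1}$ on $Q^{\circ\circ}$ for every needle $Q$. Pruning a level-$m$ cell changes the function only on that cell, and by at most $2b_m$.*

*Proof.* Let $Q$ be a selected cell of level $m$. Its parent is the selected cell of level $m-1$ that contains it, or $Q_*$ if $m=0$. The function attached to $Q$ is at most $\varphi_{Q^\circ}$, which is at most $-b_m$ off $Q$ by Lemma 7(3) and (9). By Lemma 7(2), it is therefore dominated off $Q$ by the function of its parent.

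Consequently, at any point the maximum is attained by $Q_*$ or by a selected cell containing that point. Together with Lemma 7(1) and (3), this gives the stated values and the claim about pruning. Clearly $\Delta$ is $L$-Lipschitz and $|\Delta|\le b_0\le1$.

It remains to check Assumption 3. In the rest of this proof, $C$ does not depend on $k_0$.

If $\delta\ge b_0$, then $P(\Delta\ne0)\le P(Q_*)\le4^d\zeta\delta^\alpha$. So let $\delta<b_0$. By Lemma 7(5), the part of $\{0<|\Delta|\le\delta\}$ outside $Q_0$ has mass at most $C2^{-k_0(d-\theta)}\delta^\alpha$. Inside $Q_0$ there are two cases.

*Case 1: $b_{m+1}\le\delta<b_m$ for some $m\le M-2$.* At a point with $|\Delta|\le\delta$, the maximum is attained by a cell of level at least $m$. By Lemma 7(2), $\varphi_{F(Q)}\ge-\delta$ there for some selected $Q$ of level $m$. Note that $N_mb_m^d\le L^dI_m2^{-dk_m}=L^dp_m$. By Lemma 7(4) and (9), the mass of such points is at most
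$$CN_m(2^{-dj_m}+\delta^d)\le C\big(p_{m+1}+p_mb_m^{-\alpha}\delta^\alpha\big)\le C\zeta\delta^\alpha.$$

*Case 2: $\delta<b_{M-1}$.* At a point with $|\Delta|\le\delta$, we have $|\varphi_{Q^\circ}|\le\delta$ for some needle $Q$. By Lemma 7(5), the mass of such points is at most
$$CN_{M-1}2^{-k_{M-1}(d-\theta)}\delta^\alpha\le C2^{-k_0(d-\theta)}\delta^\alpha.$$

Since $\alpha\le\theta<d$, all coefficients of $\delta^\alpha$ tend to zero as $k_0\to\infty$. $\square$

From now on $k_0$ is fixed, so that $p_m\asymp b_m^\alpha$.

### B.3 One layer per batch

Fix a policy and let $\bar R=\sup_{\mathcal F}\mathcal R_T$. Draw a configuration and tag one of its needles uniformly at random. Let $Q_0\supset Q_1\supset\dots\supset Q_{M-1}$ be the selected cells that contain the tagged needle, and put $Q_M=Q_{M-1}^{\circ\circ}$.

Let $\Delta^{(m)}$ be the function obtained by pruning $Q_m$. Write $\mathbb P$ for the joint law of the tagged configuration and the play against $\Delta$. Write $\mathbb P^{(m)}$ for the corresponding law when the play is against $\Delta^{(m)}$. Let $n(Q)$ be the total number of pulls of arm 1 at contexts in $Q$.

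**Lemma 9.** *For $0\le m\le M-1$ and $l\in\{m,m+1\}$,*
$$\mathbb E^{(m)}n(Q_l)\lesssim\bar R\,P(Q_l)\,b_m^{-1-\alpha}.$$

*Proof.* The number of choices at each step of the construction is deterministic, so the tagged configuration is uniform on a finite set. Condition on the pruned configuration. Cells of the same generation have identical subcell structure, so each admissible pair $(Q_m,Q_{m+1})$ has the same number of completions.

Hence $Q_m$ is uniform among the level-$m$ candidates that are unselected in the pruned configuration. By (10), these have total mass at least $p_m/2$. Given $Q_m$, the cell $Q_{m+1}$ is uniform among the $k_{m+1}$-cells of $Q_m^\circ$ if $m\le M-2$, and equals $Q_m^{\circ\circ}$ if $m=M-1$.

Under $\mathbb P^{(m)}$, the cell $Q_l$ is thus conditionally independent of the play, and uniform over disjoint cells of total mass at least $2^{-4d-1}p_m$. By Lemma 8, each pull of arm 1 in these cells costs $b_m$, and the pruned instance belongs to $\mathcal F$. The expected number of such pulls is at most $\bar R/b_m$. Averaging over the position of $Q_l$ proves the claim. $\square$

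**Lemma 10.** *If $TP(Q_M)\ge16$ and $\mathbb P\big(n(Q_M)\le TP(Q_M)/4\big)\ge3/4$, then $\bar R\gtrsim TR^{-v-\theta w}$.*

*Proof.* By Chebyshev's inequality, at least $TP(Q_M)/2$ contexts fall in $Q_M$ with probability at least $3/4$. With probability at least $1/2$, arm 2 is then pulled there at least $TP(Q_M)/4$ times, at a cost of $b_{M-1}$ each.

Given the configuration, the tag is uniform and independent of the play. Summing over the needles gives
$$\bar R\ge\tfrac18N_{M-1}b_{M-1}TP(Q_M)\asymp TR^{-v-\theta w}.\qquad\square$$

**Proof of Theorem 2.** Consider first an $M$-batch policy, and let $\eta=1/(8M)$. For $m\le M-1$, let $G_m$ be the event that arm 1 is pulled at most $\eta^2\sigma^2/b_m^2$ times in $Q_m$ during the first $m$ batches. The event $G_0$ is certain. Let $G_M=\{n(Q_M)\le TP(Q_M)/4\}$.

We claim that
$$\mathbb P(G_m\setminus G_{m+1})\le\mathbb P^{(m)}(G_{m+1}^c)+\eta.\tag{11}$$
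Fix the tagged configuration. Define a hybrid environment that uses $\Delta$ for the first $\lfloor\eta^2\sigma^2/b_m^2\rfloor$ pulls of arm 1 in $Q_m$, and uses $\Delta^{(m)}$ for all other pulls. By Lemma 8 and the chain rule, its Kullback–Leibler divergence from the environment $\Delta^{(m)}$ is at most $2\eta^2$. By Pinsker's inequality, the total variation distance is at most $\eta$.

Run the true and hybrid environments with the same contexts, noise and internal randomization. On $G_m$, they return the same rewards in the first $m$ batches. The actions in batch $m+1$ and the endpoint of that batch then also agree. Thus $G_m\setminus G_{m+1}$ in the true run implies $G_{m+1}^c$ in the hybrid run, which proves (11).

For $m\le M-2$, we have $2v_{m+1}+dw_{m+1}=S_{m+1}=1+(1+\alpha)v_m$. Lemma 9 and Markov's inequality give
$$\mathbb P^{(m)}(G_{m+1}^c)\lesssim\bar R\,b_{m+1}^2P(Q_{m+1})\,b_m^{-1-\alpha}\asymp\bar R/R.$$
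For $m=M-1$, equation (8) gives $T=R^{1+v+\theta w}\ge R^{1+(1+\alpha)v}$, so
$$\mathbb P^{(M-1)}(G_M^c)\lesssim\bar R/(Tb_{M-1}^{1+\alpha})\lesssim\bar R/R.$$
Summing (11) over $m$ yields $\mathbb P(G_M^c)\le1/8+C\bar R/R$.

Moreover, $S_{M-1}=1+(1+\alpha)u_{M-2}\le1+(1+\alpha)v$, so $TP(Q_M)\gtrsim R^{S_{M-1}-dw}=R^{2v}\to\infty$. Either $C\bar R/R>1/8$, or Lemma 10 applies. In both cases $\bar R\gtrsim R=T^{\psi_M}$.

Now consider an arbitrary sequential policy. Use the construction with $M=2$, but with
$$v=w=\frac1{1+d-\alpha},\qquad R=T^{\psi_\infty}.$$
For $M=2$, Lemmas 8–10 use only $0<w\le v$ and $\alpha v\le\theta w$, and they do not use the batch constraint. We again have $T=R^{1+v+\theta w}$.

Let $G=\{n(Q_1)\le\eta^2\sigma^2/b_1^2\}$. Since $TP(Q_2)\asymp R^{(2+\theta-\alpha)v}\gtrsim b_1^{-2}$, we can fix $\eta\le1/8$ so small that $G$ implies $n(Q_2)\le TP(Q_2)/4$. If $G$ occurs in the hybrid run for $m=1$, then the true and hybrid runs coincide throughout. Lemma 9 with $l=m=1$ therefore gives
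$$\mathbb P(G^c)\le\eta+\mathbb P^{(1)}(G^c)\le\tfrac18+C\bar R\,R^{-(1+d-\alpha)v}=\tfrac18+C\bar R/R.$$
As before, either $C\bar R/R>1/8$ or Lemma 10 applies, and so $\bar R\gtrsim T^{\psi_\infty}$. $\square$
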